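# A Short Finite-Sample Proof for Robust Average-Reward Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Mondal and Aggarwal showed that temporal difference learning evaluates a policy in a robust average-reward Markov decision process from $\tilde{\mathcal O}\big(SA\,t_{\rm mix}^2\,\epsilon^{-2}(1-\gamma)^{-2}\big)$ samples, under contamination, total variation and Wasserstein uncertainty. Their proof passes through a joint spectral radius, an extremal norm and a Moreau envelope. We prove the theorem without these tools, for the same algorithm and the same range of radii. The radius conditions imply that the robust Bellman operator is, modulo constants, a small perturbation of one fixed matrix. This gives an explicit contracting semi-norm and reduces the convergence analysis to a martingale bound and a telescoping sum. All hidden constants in our bounds are absolute, and the iterates are not assumed to be bounded.

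## 1 Introduction

A policy that performs well in a simulator may fail when the true dynamics are slightly different. Robust reinforcement learning (RL) therefore scores a policy by its worst performance over a set of transition kernels. For systems that run indefinitely, the natural score is the long-run average reward. The basic statistical task is to estimate this worst-case average, and the associated value function, from samples of the nominal kernel alone.

Xu, Mondal and Aggarwal [1] gave the first finite-sample guarantee for this task. Their main result is that a temporal difference (TD) method, driven by a truncated multilevel Monte Carlo (MLMC) estimator, attains the optimal order $\tilde{\mathcal O}(\epsilon^{-2})$ [1, Theorems 6.1 and 6.2]. It rests on a semi-norm contraction property of the robust Bellman operator [1, Theorem 4.2]. We give a short proof of all three theorems.

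### 1.1 Challenges and Contributions

There are three obstacles. The Bellman operator need not contract the span in one step. The semi-norms in which it does contract are in general not smooth, which complicates the treatment of noise. Finally, the MLMC noise is biased and scales with the current iterate.

The proof in [1] treats all kernels of the uncertainty set together. It bounds their joint spectral radius, builds an extremal norm from arbitrary products, corrects that norm to a semi-norm, and smooths the result. We work with a single matrix $P$. Let $\rho$ be the size of the nonlinear part of the Bellman operator, and let $\Lambda$ be the sum of the span norms of the powers of $P$. The radius conditions of [1] imply

$$\rho\Lambda<1/S,$$

and this inequality drives each step of our proof.

- **Contraction.** The spans of $P^kx$ sum to a semi-norm, and contraction follows by shifting the index of the sum (Theorem 4.2).
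- **Estimation.** One integral formula covers both total variation (TV) and Wasserstein balls. It shows that the MLMC correction has second moment proportional to $\rho$. Since $\rho<1/S$, we can bound the maximum over states by a sum at no cost (Theorem 5.2).
- **Convergence.** We pass the noise through the linear recursion defined by $P$. The remaining error satisfies a pathwise inequality that telescopes (Theorems 6.1 and 6.2).

No lemma of [1] is used. The outside tools are linear programming duality, Banach's fixed-point theorem, the smoothness of the squared $\ell_q$ norm and, for the lower bound, Pinsker's inequality.

## 2 Related Work

Robust average-reward TD learning was introduced, with asymptotic guarantees, in [2]. The algorithm and the theorems considered here are due to [1]. The extension to control in [3] also uses families of fluctuation matrices and Moreau smoothing. Finite-sample results for other algorithms appear in [4, 5, 6]. The MLMC estimator comes from [7, 2], and a truncated version appears in [8].

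Two recent papers simplify related arguments and are the closest to ours in method. For non-robust Q-learning, Chen, Chen, Si and Wang [9] build a contracting semi-norm by maximizing over policy sequences of bounded length. Our semi-norm needs no maximization over sequences. Chandak [10] avoids the Moreau envelope by subtracting an averaged noise sequence, a device also found in [11, 12], and controls the iterates by induction. We borrow both ideas. The result of [10] concerns unbiased noise and scales as $(1-\gamma)^{-3}$, so it does not give the theorem of [1]. We obtain $(1-\gamma)^{-2}$ by putting $P$ into the noise recursion.

Other ingredients also have precedents. Summing a norm along an orbit is the classical converse Lyapunov construction, and ergodicity coefficients are standard in perturbation bounds for Markov chains [13]. A comparison with the nominal chain is used in [1] to bound the joint spectral radius. Robust operators are written as nominal operators with a penalty in [14], and a linear recursion with a nonlinear perturbation is used for averaged semi-norm iterations in [15]. Our integral formula is a form of the greedy rule for fractional knapsack problems, which also arise for Wasserstein balls in [16].

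## 3 Formulation

### 3.1 Robust average-reward MDPs

There are $S\ge2$ states and $A$ actions, with rewards $r(s,a)\in[0,1]$ and a fixed stationary policy $\pi$. A simulator returns independent samples from the rows $\tilde{\mathsf P}^a_s$ of a nominal kernel. For a kernel $\mathsf P$, let $\mathsf P^\pi$ be the induced transition matrix on states, and let $r^\pi(s)=\sum_a\pi(a|s)r(s,a)$. We write $\mathbf e$ for the all-ones vector and $\mathrm{sp}(x)=\max x-\min x$ for the span. For distributions $p,q$, we have $|(p-q)^\top x|\le \mathrm{TV}(p,q)\,\mathrm{sp}(x)$, where $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

The uncertainty set is $\mathcal P=\bigotimes_{s,a}\mathcal P^a_s$, of one of the following types.

**Contamination sets.** Here $\mathcal P_s^a=\{(1-\delta)\tilde{\mathsf P}_s^a+\delta q: q\text{ a distribution}\}$, with $0<\delta<1$. We set

$$P=(1-\delta)\tilde{\mathsf P}^\pi,\qquad \rho=0 .$$

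**TV and Wasserstein sets.** Let $d$ be a metric on the states and let $l\ge1$. The ball of radius $\delta$ about $q$ consists of the distributions that can be coupled with $q$ so that $\mathbb E\,d(X,Y)^l\le\delta^l$. The set $\mathcal P^a_s$ is the ball about $\tilde{\mathsf P}^a_s$. TV balls are the case $l=1$, $d(x,y)=\mathbf 1\{x\ne y\}$. Rescaling $d$ and $\delta$ together, we take $\min_{x\ne y}d(x,y)=1$, and we set

$$P=\tilde{\mathsf P}^\pi,\qquad \rho=\delta^l .$$

Since $\mathbf 1\{x\neq y\}\le d(x,y)^l$, every member of a ball is within TV distance $\rho$ of its center.

Our hypotheses are those of [1, Assumption 3.1 and Appendix A.2.2].

**Assumption 3.1.** The matrix $\tilde{\mathsf P}^\pi$ is irreducible and aperiodic. Fix $m$ such that the smallest entry $b_0$ of $(\tilde{\mathsf P}^\pi)^m$ is positive. For TV and Wasserstein sets, the rescaled radius satisfies $\delta<b_0/m$.

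For every $\mathsf P\in\mathcal P$, the entries of $(\mathsf P^\pi)^m$ are then at least $(1-\delta)^mb_0$ under contamination, and at least $b_0-m\rho>0$ otherwise. These chains therefore mix uniformly. Let $t_{\rm mix}$ be the least $n\geq1$ such that, for every $\mathsf P\in\mathcal P$, each row of $(\mathsf P^\pi)^n$ is within $\ell_1$ distance $1/2$ of the stationary distribution. The robust average reward $g^\pi_{\mathcal P}$ is the smallest long-run average reward of $\pi$ over $\mathsf P\in\mathcal P$.

### 3.2 Robust Bellman Operator

Put $\sigma_{\mathcal P_s^a}(V)=\min_{p\in\mathcal P_s^a}p^\top V$ and

$$\mathbf T_g(V)(s)=r^\pi(s)-g+\sum_a\pi(a|s)\,\sigma_{\mathcal P^a_s}(V).$$

The robust Bellman equation is $V=\mathbf T_g(V)$. Under contamination,

$$\sigma_{\mathcal P_s^a}(V)=(1-\delta)(\tilde{\mathsf P}_s^a)^\top V+\delta\min V. \tag{1}$$

For the TV or Wasserstein ball about $q$, write $\sigma_q(V)$ for the minimum of $p^\top V$ over the ball, and call $\psi_q(V)=q^\top V-\sigma_q(V)$ the *penalty*. It is the value of a finite linear program over couplings. Dualizing the single cost constraint gives

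$$\psi_q(V)=\min_{u\ge0}\{u\rho+q^\top h_u\},\qquad h_u(x)=\max_y\{V(x)-V(y)-u\,d(x,y)^l\}. \tag{2}$$

## 4 Semi-Norm Contraction from the Nominal Kernel

Define

$$\Lambda=\sum_{k\ge0}\ \sup_{\mathrm{sp}(x)\le1}\mathrm{sp}(P^kx).$$

We first record the sense in which $\mathbf T_g$ is close to $P$.

**Lemma 4.1.** Under Assumption 3.1, $1\le\Lambda<\infty$ and $\rho\Lambda<1/S$. Moreover, for all $V,V'$ and $g$,

$$\mathbf T_g(V)-\mathbf T_g(V')=P(V-V')+R,\qquad \mathrm{sp}(R)\le2\rho\,\mathrm{sp}(V-V'). \tag{3}$$

Now set

$$\theta=\frac12-\rho\Lambda,\qquad \gamma=1-\frac\theta\Lambda,\qquad \|x\|_*=\theta\,\mathrm{sp}(x)+\frac{1-\theta}{\Lambda}\sum_{k\ge0}\mathrm{sp}(P^kx).$$

By the lemma, $\theta>0$ and $\gamma\in(0,1)$. If $S\ge3$, then $\theta\ge1/6$.

**Theorem 4.2 (Contraction).** Under Assumption 3.1, $\|\cdot\|_*$ is a semi-norm satisfying

$$\theta\,\mathrm{sp}(x)\le\|x\|_*\le\mathrm{sp}(x),\qquad \|Px\|_*+2\rho\,\mathrm{sp}(x)\le\gamma\|x\|_* . \tag{4}$$

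In particular, its kernel is $\mathbb R\mathbf e$, and $\|\mathbf T_g(V)-\mathbf T_g(V')\|_*\le\gamma\|V-V'\|_*$ for all $V,V'$ and $g$.

**Proof Sketch.** Applying $P$ deletes the first term of the series. That term exceeds the largest possible contribution of $R$ by $(\theta/\Lambda)\,\mathrm{sp}(x)$.

**Corollary 4.3.** Fix an anchor state $s_0$. The robust Bellman equation has a unique solution $(g^*,V^*)$ with $V^*(s_0)=0$. We have $g^*=g^\pi_{\mathcal P}$, the vector $V^*$ is the anchored relative value function of a worst-case kernel, and $\mathrm{sp}(V^*)\le2t_{\rm mix}$.

Appendix A proves these three statements.

## 5 Estimators for the Uncertainty Sets

Under contamination, the estimator of [1, 2] is $\hat\sigma_{\mathcal P^a_s}(V)=(1-\delta)V(s')+\delta\min V$, with one sample $s'\sim\tilde{\mathsf P}_s^a$. For the other sets, [1] uses the following procedure.

> **Algorithm 1 (Truncated MLMC).** Input: $s$, $a$, $V$ and a maximal level $N$.
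>
> 1. Draw $J\in\{0,\dots,N\}$ with probabilities $\alpha_j=2^{-j-1}$ for $j<N$ and $\alpha_N=2^{-N}$.
> 2. Draw $2^{J+1}$ samples from $\tilde{\mathsf P}_s^a$. Let $\hat p$, $\hat p^{E}$, $\hat p^{O}$ and $\hat p_1$ be the empirical distributions of all samples, the even-numbered ones, the odd-numbered ones, and the first one.
> 3. Put $\Delta_J=\sigma_{\hat p}(V)-\frac12\big(\sigma_{\hat p^E}(V)+\sigma_{\hat p^O}(V)\big)$.
> 4. Return $\hat\sigma_{\mathcal P_s^a}(V)=\sigma_{\hat p_1}(V)+\Delta_J/\alpha_J$.

One call uses $\sum_j\alpha_j2^{j+1}=N+2$ samples in expectation. The linear part of $\sigma_q$ cancels in $\Delta_J$, so only the penalty has to be controlled.

**Lemma 5.1 (Empirical Penalty).** If $\hat p_n$ is the empirical distribution of $n$ independent samples from $p$, then

$$\|\psi_{\hat p_n}(V)-\psi_p(V)\|_{L^2}\le2\sqrt{\rho/n}\;\mathrm{sp}(V).$$

Let $\hat{\mathbf T}(V)$ be $\mathbf T_0(V)$ with every $\sigma_{\mathcal P_s^a}(V)$ replaced by a fresh estimate.

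**Theorem 5.2 (Bias and Variance).** Under Assumption 3.1, fix $V$ and write $\hat{\mathbf T}(V)-\mathbf T_0(V)=\mu+\xi$, where $\mu$ is deterministic and $\mathbb E\xi=0$. Then

$$\|\mu\|_\infty\le\zeta\,\mathrm{sp}(V),\qquad \mathbb E\|\xi\|_\infty^2\le v^2\,\mathrm{sp}(V)^2 .$$

Here $(\zeta,v)=(0,1)$ for contamination sets, and $(\zeta,v)=(2^{-N/2},\,8\sqrt{N+1})$ for TV and Wasserstein sets.

Both proofs are in Appendix C. These bounds contain neither the factor $S$ nor the factor $1/\delta$ that appear in [1, Appendix C.4].

## 6 Robust Average-Reward TD Learning

The algorithm of [1] first estimates the value function and then averages its Bellman residual.

> **Algorithm 2 (Robust TD).** Input: $V_0$, $g_0=0$, a horizon $T$ and stepsizes $\eta_t,\beta_t$.
>
> 1. For $t=0,\dots,T-1$, compute $U=(1-\eta_t)V_t+\eta_t\hat{\mathbf T}(V_t)$ and set $V_{t+1}=U-U(s_0)\mathbf e$.
> 2. For $t=0,\dots,T-1$, draw a fresh $\hat{\mathbf T}(V_T)$ and set $g_{t+1}=(1-\beta_t)g_t+\frac{\beta_t}{S}\,\mathbf e^\top\big(\hat{\mathbf T}(V_T)-V_T\big)$.
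> 3. Return $V_T$ and $g_T$.

In the next two theorems, $0<\epsilon\le1$ and

$$X=\frac{t_{\rm mix}^2\,\ln(2S)}{\epsilon^2(1-\gamma)^2}.$$

As in the analysis of [1], the initial vector satisfies $\mathrm{sp}(V_0)\le4t_{\rm mix}$; one may take $V_0=0$. Theorem D.1 covers arbitrary $V_0$.

**Theorem 6.1 (Value Function).** Under Assumption 3.1, with suitable stepsizes $\eta_t\le 1/((1-\gamma)(t+1))$, Algorithm 2 attains $\mathbb E\|V_T-V^*\|_\infty^2\le\epsilon^2$. Its expected number of samples is $\mathcal O(SAX)$ for contamination sets and $\mathcal O(SAX\log^2X)$ for TV and Wasserstein sets, with absolute implied constants. For each type of set, no algorithm can improve the order $\epsilon^{-2}$.

**Theorem 6.2 (Average Reward).** With $\beta_t=1/(t+1)$, the same run attains $\mathbb E|g_T-g^\pi_{\mathcal P}|^2\le\epsilon^2$.

**Proof Sketch.** By (3), the error follows a linear recursion forced by the noise, the bias and the remainder $R$. The response to the noise is a sum of martingale differences, because the matrices in the recursion are deterministic. After subtracting this response, (4) makes the recursion telescope. An induction keeps the iterates bounded in mean square. Appendices B and D give the details.

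**Relation to the statement in [1].** The $\mathcal O(\cdot)$ notation of [1] suppresses a smoothness constant and a factor $(C/c)^2$, where $c\,\mathrm{sp}\le\|\cdot\|_{\mathcal P}\le C\,\mathrm{sp}$ for the semi-norm constructed there [1, Appendix D.1]. Our explicit $\ln(2S)$ takes the place of the smoothness constant.

Nothing is lost through our choice of $\gamma$. Suppose every $\mathsf P^\pi$ contracts $\|\cdot\|_{\mathcal P}$ by a factor $\gamma'$, as in [1]. Modulo constants, $P$ is one of these matrices: under contamination, use the same $q$ in every row. Hence $\Lambda\le(C/c)/(1-\gamma')$, and for $S\ge3$,

$$\frac1{1-\gamma}=\frac{\Lambda}{\theta}\le\frac{6\,C/c}{1-\gamma'} .$$

For $S=2$, all semi-norms with kernel $\mathbb R\mathbf e$ are multiples of the span, and our proof works with any contraction factor of $\mathbf T_0$ in place of $\gamma$.

## 7 Conclusion

Under the radius conditions of [1], robust TD is linear TD with a small Lipschitz perturbation, and this suffices to prove its finite-sample guarantee. The argument also proves the stability of the iterates, whereas [1] applies to them a span bound stated for relative value functions. As in [1], the stepsize depends on the contraction factor, and the TV and Wasserstein radii are restricted. Our method does not address larger radii.

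## Appendix A. Semi-Norm Contraction of the Bellman Operator

### A.1 Proof of Lemma 4.1

The matrix $(\tilde{\mathsf P}^\pi)^m-b_0\mathbf e\mathbf e^\top$ is nonnegative with row sums $1-Sb_0$. Hence $\mathrm{sp}(P^mx)\le(1-Sb_0)\,\mathrm{sp}(x)$. Also $\mathrm{sp}(Px)\le\mathrm{sp}(x)$. Summing in blocks of length $m$ gives $1\le\Lambda\le m/(Sb_0)$. Since $\rho<b_0/m$, we obtain $\rho\Lambda<1/S$.

Under contamination, (1) shows that $R$ is a constant vector. Otherwise, $\psi_q(V)$ is the maximum of $(q-p)^\top V$ over a set of distributions $p$ with $\mathrm{TV}(p,q)\le\rho$. Therefore

$$|\psi_q(V)-\psi_q(V')|\le\rho\,\mathrm{sp}(V-V').$$

Each coordinate of $-R$ is an average of such differences, which gives (3). ∎

### A.2 Proof of Theorem 4.2

The function $\|\cdot\|_*$ is a convergent sum of semi-norms. The first part of (4) follows from the definition of $\Lambda$. Shifting the index and using $\mathrm{sp}(Px)\le \mathrm{sp}(x)$ gives $\|Px\|_*\le\|x\|_*-\frac{1-\theta}\Lambda\mathrm{sp}(x)$. Since $2\rho=(1-2\theta)/\Lambda$,

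$$\|Px\|_*+2\rho\,\mathrm{sp}(x)\le\|x\|_*-\frac\theta\Lambda\,\mathrm{sp}(x)\le\gamma\|x\|_* .$$

Contraction follows from (3) and $\|R\|_*\le\mathrm{sp}(R)$. ∎

### A.3 Proof of Corollary 4.3

Banach's theorem on $\mathbb R^S/\mathbb R\mathbf e$ gives a unique anchored $V^*$ and a unique $g^*$ with $\mathbf T_0(V^*)=V^*+g^*\mathbf e$. Every $\mathsf P\in\mathcal P$ then satisfies $r^\pi+\mathsf P^\pi V^*\ge V^*+g^*\mathbf e$, with equality for a kernel $\mathsf P_*$ whose rows attain the minima. Multiplying by the stationary distribution of $\mathsf P^\pi$ shows that $g^*=g^\pi_{\mathcal P}$ and that $\mathsf P_*$ is a worst-case kernel.

With $Q=\mathsf P_*^\pi$, iterating the equality gives

$$V^*=\sum_{k<n}Q^k(r^\pi-g^*\mathbf e)+Q^nV^* .$$

Letting $n\to\infty$ identifies $V^*$, up to a constant, with the relative value function of $Q$. For $n=t_{\rm mix}$, any two rows of $Q^n$ are within TV distance $1/2$. Thus $\mathrm{sp}(V^*)\le t_{\rm mix}+\frac12\mathrm{sp}(V^*)$. ∎

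## Appendix B. Biased Stochastic Approximation

For a random vector $Y$, put $\mathrm{rms}(Y)=(\mathbb E\,\mathrm{sp}(Y)^2)^{1/2}$. This is a semi-norm by Minkowski's inequality. Let $\lambda=1-\gamma$, fix $K\ge1/\lambda$, and set

$$n_t=t+K,\qquad \eta_t=\frac1{\lambda n_{t+1}},\qquad x_t=V_t-V^*,\qquad L=8e\ln(2S).$$

Then $\eta_t\le1$ and $1-\lambda\eta_t=n_t/n_{t+1}$.

**Lemma B.1.** If $\mathrm{rms}(V_j)\le B$ for all $j<t$, then

$$\mathrm{rms}(x_t)\le\frac{6K}{n_t}\,\mathrm{sp}(x_0)+\frac{600B}{\lambda}\Big(v\sqrt{L/n_t}+\zeta\Big).$$

*Proof.* Write $\hat{\mathbf T}(V_j)-\mathbf T_0(V_j)=\mu_j+\xi_j$, where $\mu_j$ is the conditional mean given the past. By Theorem 5.2,

$$\mathrm{rms}(\mu_j)\le2\zeta B,\qquad \mathrm{rms}(\xi_j)\le2vB\qquad(j<t).$$

We work modulo $\mathbb R\mathbf e$, so anchoring has no effect and $V^*$ is a fixed point of $\mathbf T_0$. With $M_j=(1-\eta_j)I+\eta_jP$, equation (3) gives

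$$x_{j+1}=M_jx_j+\eta_j(R_j+\mu_j+\xi_j),\qquad \mathrm{sp}(R_j)\le2\rho\,\mathrm{sp}(x_j). \tag{5}$$

By (4), every vector $x$ satisfies

$$\|M_jx\|_*+2\rho\eta_j\,\mathrm{sp}(x)\le\frac{n_j}{n_{j+1}}\|x\|_* . \tag{6}$$

Suppose first that $S\ge3$. Then $\mathrm{sp}\le6\|\cdot\|_*$ and $2\rho/\lambda=(1-2\theta)/\theta\le4$.

*The noise.* Let $W_0=0$ and $W_{j+1}=M_jW_j+\eta_j\xi_j$, so that

$$W_j=\sum_{i<j}\eta_iM_{j-1}\cdots M_{i+1}\xi_i .$$

The matrices are deterministic, so for fixed $j$ the summands are martingale differences. By (6), the $i$-th summand has span at most

$$6\eta_i\frac{n_{i+1}}{n_j}\,\mathrm{sp}(\xi_i)=\frac{6\,\mathrm{sp}(\xi_i)}{\lambda n_j}.$$

The martingale inequality of Lemma E.1 now gives

$$\mathrm{rms}(W_j)\le\frac{\omega}{\sqrt{n_j}}\quad(j\le t),\qquad\text{where }\ \omega=\frac{12vB\sqrt L}{\lambda}. \tag{7}$$

*The remainder.* The difference $D_j=x_j-W_j$ satisfies $D_{j+1}=M_jD_j+\eta_j(R_j+\mu_j)$. Since $\|R_j\|_*\le2\rho\,\mathrm{sp}(D_j)+2\rho\,\mathrm{sp}(W_j)$, inequality (6) yields

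$$n_{j+1}\|D_{j+1}\|_*\le n_j\|D_j\|_*+4\,\mathrm{sp}(W_j)+\mathrm{sp}(\mu_j)/\lambda .$$

Sum over $j<t$, take $L^2$ norms, and use (7) and $\sum_{j<t}n_j^{-1/2}\le2\sqrt{n_t}$:

$$\frac{n_t}6\,\mathrm{rms}(D_t)\le K\,\mathrm{sp}(x_0)+8\omega\sqrt{n_t}+\frac{2t\zeta B}\lambda .$$

Adding the bound (7) for $W_t$ gives

$$\mathrm{rms}(x_t)\le\frac{6K}{n_t}\,\mathrm{sp}(x_0)+\frac{49\,\omega}{\sqrt{n_t}}+\frac{12\zeta B}{\lambda},$$

which proves the claim.

*Two states.* If $S=2$, then $\theta$ may be small, but the recursion is scalar. Indeed $\mathrm{sp}(x)=|x(1)-x(2)|$, and $\mathbf T_0$ contracts the span by $\gamma$. The term $\xi_j$ in (5) is orthogonal in $L^2$ to the others. Hence $a_j=n_j\,\mathrm{rms}(x_j)$ satisfies

$$a_{j+1}^2\le(a_j+2\zeta B/\lambda)^2+(2vB/\lambda)^2 .$$

For nonnegative numbers, $\sqrt{(a+b)^2+c^2}\le a+\sqrt{b^2+c^2}$. Induction therefore gives $a_t\le a_0+2B(t\zeta+v\sqrt t)/\lambda$, and dividing by $n_t$ proves the claim. This case uses only that $\gamma$ is a contraction factor of $\mathbf T_0$. ∎

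## Appendix C. Support Function Estimators

Throughout this appendix, $V$ is fixed and $H=\mathrm{sp}(V)$.

### C.1 Proof of Lemma 5.1

The function $u\mapsto h_u(x)$ in (2) is convex and piecewise linear. It is nonnegative, as the choice $y=x$ shows. It vanishes for $u\ge H$, because distinct states are at distance at least $1$.

Let $-c_u(x)$ be its right derivative. Then $c_u(x)$ is nonincreasing in $u$ and equals $d(x,y)^l$ for some maximizing $y$. Since $h_u(x)\ge0$, we have $0\le c_u(x)\le H/u$ for $u>0$. Equation (2) becomes

$$\psi_q(V)=\min_{0\le u\le H}\Big\{\int_0^u\rho\,dw+\int_u^Hq^\top c_w\,dw\Big\}=\int_0^H\min\{\rho,\,q^\top c_w\}\,dw. \tag{8}$$

The last equality holds because $q^\top c_w$ is nonincreasing in $w$.

For $y\ge0$ and $z>0$,

$$|\min\{\rho,y\}-\min\{\rho,z\}|\le\min\{1,\rho/z\}\,|y-z|\le\sqrt{\rho/z}\;|y-z|. \tag{9}$$

The first inequality is immediate unless $y<\rho<z$, and in that case it reads $\rho-y\le\rho-\rho y/z$.

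Take $y=\hat p_n^\top c_w$ and $z=p^\top c_w$. The variable $y$ is a sample mean with expectation $z$. Its variance is at most $Hz/(wn)$, because $c_w^2\le(H/w)c_w$. By (9), the integrands in (8) for $\hat p_n$ and $p$ differ by at most $\sqrt{\rho H/(wn)}$ in $L^2$. This also holds if $z=0$, since then $y=0$ almost surely. By Minkowski's inequality,

$$\|\psi_{\hat p_n}(V)-\psi_p(V)\|_{L^2}\le\int_0^H\sqrt{\frac{\rho H}{wn}}\,dw=2H\sqrt{\rho/n}. \qquad ∎$$

### C.2 Proof of Theorem 5.2

Under contamination, each estimate is unbiased and has error at most $H$, which proves the claim. For the other sets, put $p=\tilde{\mathsf P}_s^a$ and recall from Lemma 4.1 that $\rho<1/S\le1/2$.

*Bias.* The expectations of the levels telescope:

$$\mathbb E\hat\sigma_{\mathcal P_s^a}(V)=\mathbb E\sigma_{\hat p_1}(V)+\sum_{j=0}^N\Big(\mathbb E\sigma_{\hat p_{2^{j+1}}}(V)-\mathbb E\sigma_{\hat p_{2^j}}(V)\Big)=\mathbb E\sigma_{\hat p_{2^{N+1}}}(V).$$

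The linear part $\hat p_n^\top V$ is unbiased. Lemma 5.1 therefore gives $\|\mu\|_\infty\le2H\sqrt{\rho\,2^{-N-1}}\le2^{-N/2}H$.

*Variance.* The linear parts cancel in $\Delta_j$. Subtracting $\psi_p(V)$ from each of its three penalties and applying Lemma 5.1 gives $\|\Delta_j\|_{L^2}\le4H\sqrt{\rho\,2^{-j}}$. Since $\alpha_j\ge2^{-j-1}$,

$$\mathbb E(\Delta_J/\alpha_J)^2=\sum_{j=0}^N\frac{\mathbb E\Delta_j^2}{\alpha_j}\le32(N+1)\rho H^2 .$$

Let $Z(s)$ be the $\pi(\cdot|s)$-average of the corrections $\Delta_J/\alpha_J$ at state $s$. By Jensen's inequality and $S\rho<1$,

$$\mathbb E\|Z\|_\infty^2\le\sum_s\mathbb EZ(s)^2\le32(N+1)H^2 .$$

Both $\sigma_{\hat p_1}(V)$ and $\sigma_p(V)$ lie in $[\min V,\max V]$, so $\|\xi\|_\infty\le H+\|\mu\|_\infty+\|Z\|_\infty$. The $L^2$ norm of the right side is at most $\big(2+\sqrt{32(N+1)}\big)H\le8\sqrt{N+1}\,H$. ∎

## Appendix D. Convergence of Robust TD

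### D.1 Formal Statement of the Upper Bounds

**Theorem D.1.** Let Assumption 3.1 hold and let $V_0\in\mathbb R^S$ be arbitrary. For TV and Wasserstein sets, take $N=\lceil\log_2T\rceil$. With $v$ as in Theorem 5.2 and $L=8e\ln(2S)$, put

$$K=L\Big(\frac{2400\,v}{1-\gamma}\Big)^2,\qquad B=28\,t_{\rm mix}+12\,\mathrm{sp}(V_0).$$

Use the stepsizes $\eta_t=\frac1{(1-\gamma)(t+K+1)}$ and $\beta_t=\frac1{t+1}$. If $T\ge K$, then

$$\mathbb E\|V_T-V^*\|_\infty^2\le\frac{B^2K}T,\qquad \mathbb E|g_T-g^\pi_{\mathcal P}|^2\le\frac{4B^2K}T .$$

*Proof.* Corollary 4.3 gives $\mathrm{sp}(V^*)+6\,\mathrm{sp}(x_0)\le B/2$. We show by induction that $\mathrm{rms}(V_t)\le B$ for $t\le T$. This is clear for $t=0$. If it holds before time $t$, then Lemma B.1 and $\zeta\le T^{-1/2}$ give

$$\mathrm{rms}(x_t)\le\frac{6K}{n_t}\,\mathrm{sp}(x_0)+\frac B4\sqrt{\frac K{n_t}}+\frac B4\sqrt{\frac KT}. \tag{10}$$

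Hence $\mathrm{rms}(V_t)\le\mathrm{sp}(V^*)+6\,\mathrm{sp}(x_0)+B/2\le B$, which completes the induction.

At $t=T$, inequality (10) gives $\mathrm{rms}(x_T)\le B\sqrt{K/T}$. Since $x_T(s_0)=0$, we have $\|x_T\|_\infty\le\mathrm{sp}(x_T)$. This proves the first bound.

With $\beta_t=1/(t+1)$, the second phase computes a sample mean:

$$g_T-g^*=\frac1S\,\mathbf e^\top\Big(\big[\mathbf T_0(V_T)-\mathbf T_0(V^*)-x_T\big]+\mu'+\frac1T\sum_{t<T}\xi'_t\Big).$$

Here $\mu'$ is the bias at $V_T$, and the $\xi'_t$ are independent and centered given $V_T$. Every coordinate of $\mathbf T_0(V_T)-\mathbf T_0(V^*)$ lies in $[\min x_T,\max x_T]$, so the bracket has sup norm at most $\mathrm{sp}(x_T)$. Theorem 5.2 and $\mathrm{rms}(V_T)\le B$ now give

$$\|g_T-g^*\|_{L^2}\le B\sqrt{K/T}+\zeta B+vB/\sqrt T\le2B\sqrt{K/T}. \qquad ∎$$

### D.2 Proof of Theorems 6.1 and 6.2

*Upper bounds.* We have $B\le76\,t_{\rm mix}$. By Theorem D.1, it suffices that $T\ge4B^2K/\epsilon^2$, which also ensures $T\ge K$.

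Under contamination, this holds for some $T=\mathcal O(X)$, and the algorithm uses $2SAT$ samples. For the other sets, $v^2=\mathcal O(\log T)$, so it holds for some $T=\mathcal O(X\log X)$. The expected number of samples is then $2SAT(N+2)=\mathcal O(SAX\log^2X)$.

*Order-optimality.* We use the standard two-point argument. Take two states with rewards $1$ and $0$, and one action. From either state, the nominal chain switches with probability $p\in[1/4,1/2]$. Under contamination, fix any $\delta\in(0,1)$ and put $\kappa=1-\delta$. For the other sets, fix $\delta<1/4$ and put $\kappa=1$. Assumption 3.1 holds with $m=1$, and both $t_{\rm mix}$ and $1/(1-\gamma)$ are bounded uniformly in $p$.

The nonlinear part of the Bellman operator is the same at both states. Under contamination this is (1). Otherwise the adversary moves mass $\rho$ to the worse state in each row. Subtracting the two Bellman equations therefore gives

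$$V^*(1)-V^*(2)=\frac1{1-\kappa(1-2p)} .$$

For $\epsilon\le\kappa/16$, the choices $p=1/2$ and $p=1/2-4\epsilon/\kappa$ give anchored value functions at least $8\epsilon$ apart.

Suppose an algorithm has mean-square error at most $\epsilon^2$, and expected sample count at most $n$, on both instances. Choose the instance whose value function is nearer to its output, and stop the algorithm if it requests more than $16n$ samples. By Markov's inequality, this test errs with probability at most $1/16+1/16$ on each instance.

Each sample reveals only a Bernoulli$(p)$ switching indicator. The Kullback–Leibler divergence of Bernoulli$(p)$ from Bernoulli$(1/2)$ is at most $4(p-1/2)^2=64\epsilon^2/\kappa^2$. Pinsker's inequality, $2\,\mathrm{TV}^2\le\mathrm{KL}$, gives

$$2\,(3/4)^2\le16n\cdot64\epsilon^2/\kappa^2 .$$

Hence $n\ge\kappa^2/(1024\,\epsilon^2)$. ∎

## Appendix E. An Auxiliary Lemma

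The following is Nemirovski's inequality [17], in martingale form and for the span.

**Lemma E.1.** Let $Y_1,\dots,Y_n$ be square-integrable martingale differences in $\mathbb R^S$, and let $L=8e\ln(2S)$. Then

$$\mathbb E\,\mathrm{sp}\Big(\sum_iY_i\Big)^2\le L\sum_i\mathbb E\,\mathrm{sp}(Y_i)^2 .$$

*Proof.* For $q\ge2$, the function $f(x)=\|x\|_q^2$ satisfies

$$f(x+y)\le f(x)+\nabla f(x)^\top y+(q-1)f(y);$$

see [17] or [18, Example 5.11]. Along the partial sums, the gradient terms have mean zero. Thus $\mathbb E\|\sum_iY_i\|_q^2\le(q-1)\sum_i\mathbb E\|Y_i\|_q^2$.

Replacing $Y_i$ by $Y_i-Y_i(s_0)\mathbf e$, we may assume that $\|Y_i\|_\infty\le\mathrm{sp}(Y_i)$. Take $q=2\ln(2S)$. Then $\|Y_i\|_q^2\le S^{2/q}\|Y_i\|_\infty^2\le e\,\mathrm{sp}(Y_i)^2$. Combining this with $\mathrm{sp}(x)\le2\|x\|_q$ proves the lemma. ∎
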